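\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lemma}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Kor}[Theo]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[Theo]{Example}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\sffamily\bfseries Characterisation of reactive Nash equilibria in
repeated two-player games beyond additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A reactive strategy bases each move on the opponent's last move. Lesigang, Hilbe
and Glynatsi described the symmetric reactive Nash equilibria of undiscounted
additive games, and asked whether their payoff representation has an analogue
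without additivity. We give such an analogue. With it we characterise all
reactive Nash equilibria, symmetric or not, of every finite two-player game,
repeated with or without discounting. The equilibrium classes are indexed by
eventually periodic sequences of action sets. Once it is specified which
probabilities vanish, the equilibrium conditions are linear. For generic stage
games we obtain a dichotomy. On the path of play (in the long run, if there is no
discounting), either nobody reacts to the other's move, or from some round on the
players react strictly in turns. In particular, a generic symmetric game has only
finitely many symmetric reactive equilibrium payoffs. Finally, we allow uniform
implementation errors and reactive strategies of any finite memory. If the stage
game with errors is generic, then every such equilibrium repeats a one-shot
equilibrium after the opening rounds.\\

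\noindent
\textbf{keywords:} repeated games, Nash equilibria, reactive strategies,
non-additive games, discounting

\section{Introduction}

When two individuals meet repeatedly, each can make their behaviour depend on
what the other has done. The simplest rules of this kind are the \emph{reactive}
strategies, which respond to the opponent's last action~\cite{NS90}. More
generally, a \emph{reactive-$n$} strategy responds to the opponent's last $n$
actions. To understand which forms of reciprocity are stable, one would like to
know all Nash equilibria formed by such strategies.

The deviations that have to be tested are well understood. A player gains nothing
by remembering more than the opponent does~\cite{PD12,LNZ20}. Glynatsi
\emph{et al.}~\cite{G24} showed that a reactive-$n$ strategy has a pure best
response that looks only at the deviator's own last $n$ moves. They used this to
describe the fully cooperative equilibria for $n\le 3$.

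The harder part is the payoff of the candidate equilibrium itself, which is not
linear in the strategies. Lesigang, Hilbe and Glynatsi~\cite{LHG26} overcame this
difficulty for \emph{additive} games, in which a player's payoff has the form
$f(a)+e(b)$ for own action $a$ and opponent's action $b$. They wrote the
self-payoff of a reactive strategy as an average of the payoffs of constant
strategies. This gave a linear description of all symmetric reactive equilibria
without discounting, with classes indexed by the set $S$ of actions in use. Their
formula fails without additivity, and they asked whether it has a substitute.
Additivity is a strong restriction: among the $m^2$-dimensional space of
symmetric $m$-action games, the additive ones have dimension $2m-1$.

Other earlier results restrict the problem in different ways.
Baklanov~\cite{B21} characterised equilibria in stochastic reactive strategies
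for two-action games in which deviations must be reactive as well. Kalai, Samet
and Stanford~\cite{KSS88} showed that non-trivial pure subgame perfect reactive
equilibria of the prisoner's dilemma are sensitive to the discount factor.
Kamihigashi and Furusawa~\cite{KF10} characterised pure subgame perfect reactive
equilibria in additive games with interval action sets.

Here we remove three assumptions from the theorem of~\cite{LHG26}: additivity,
symmetry and the absence of discounting (Theorem~\ref{thm:main}). The starting
point is that, when both players are reactive, two consecutive moves of the same
player are independent. A reactive player therefore earns an average of the
payoffs of fixed action sequences, taken over a product distribution. As a result,
the equilibrium conditions remain linear, provided the set $S$ is replaced by a
sequence of sets.

We then use the characterisation to see which features of additive games persist.
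We determine how the maximal dimension of an $S$-supporting class falls with the
rank of the non-additive part of the game (Proposition~\ref{prop:dim}). In
generic games, the two players never react in the same round of the equilibrium
path, although they can react in turns (Theorem~\ref{thm:generic}). In generic
games with implementation errors, reactive-$n$ equilibria are unconditional after
the opening rounds, for every $n$ (Theorem~\ref{thm:errors}).

\section{Model}

\subsection{Game setup}

In each round $t=1,2,\dots$, the \emph{focal player} chooses an action $X_t$ from
a finite set $A$, and the \emph{opponent} simultaneously chooses $Y_t$ from a
finite set $B$. They receive $g(X_t,Y_t)$ and $\tilde g(Y_t,X_t)$, respectively.
The real matrices $g$ and $\tilde g$ are arbitrary, and we extend them bilinearly
to mixed actions and other real vectors. The game is \emph{symmetric} if $A=B$ and
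$g=\tilde g$. We give most definitions for the focal player only.

A strategy assigns a mixed action in $\Delta(A)$ to every history. To include the
first move in the notation, we set $X_0=Y_0=\ast$ for a dummy symbol $\ast$. A pair
of \emph{reactive} strategies consists of
\[
 p=(p_y)_{y\in B\cup\{\ast\}},\quad p_y\in\Delta(A),\qquad\qquad
 q=(q_x)_{x\in A\cup\{\ast\}},\quad q_x\in\Delta(B).
\]
Given the history, $X_t$ and $Y_t$ are drawn independently from $p_{Y_{t-1}}$ and
$q_{X_{t-1}}$. The \emph{support pattern} of $(p,q)$ records which of the
probabilities $p_y(a)$ and $q_x(b)$ are zero.

We identify a sequence $s=(s_t)_{t\ge1}$ in $A$ with the strategy that plays it
whatever the opponent does. A \emph{pure self-reactive} strategy is a map
$\phi:A\cup\{\ast\}\to A$. It plays the eventually periodic sequence
$s_t=\phi(s_{t-1})$, where $s_0=\ast$. The constant sequence $a,a,\dots$ is
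denoted by $\mathrm{All}a$.

\subsection{Calculation of payoffs}

Fix $\delta\in(0,1]$. If the focal player uses a strategy $\sigma$ against $q$,
the payoff is
\[
 \pi(\sigma,q)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\E g(X_t,Y_t)
 \quad(\delta<1),\qquad
 \pi(\sigma,q)=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\E g(X_t,Y_t)
 \quad(\delta=1).
\]
For reactive $q$, write $w(x,a)=g(a,q_x)$. This is the expected payoff for playing
$a$ directly after $x$. Conditioning on the history shows that, for every $\sigma$,
\begin{equation}\label{eq:w}
 \E g(X_t,Y_t)=\E w(X_{t-1},X_t).
\end{equation}
In particular, $\pi(s,q)$ is linear in $q$ for every eventually periodic sequence
$s$. If $\delta=1$, it is the mean of $w$ over one period.

Now let both players be reactive, and let $\alpha_t$ and $\beta_t$ be the
distributions of $X_t$ and $Y_t$. Then
\begin{equation}\label{eq:rec}
 \alpha_{t+1}=\sum_y\beta_t(y)\,p_y,\qquad
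 \beta_{t+1}=\sum_x\alpha_t(x)\,q_x\qquad(t\ge0).
\end{equation}
Let $K$ be the stochastic matrix on the disjoint union of $A$ and $B$ with rows
$q_x$ and $p_y$. The even number $L=(|A|+|B|+1)!$ is a multiple of the period of
every recurrent class of $K$, so $K^{jL}$ converges as $j\to\infty$. We define the
\emph{path} $(\bar\alpha_t,\bar\beta_t)_{t\ge0}$ of $(p,q)$ by
\[
 (\bar\alpha_t,\bar\beta_t)=(\alpha_t,\beta_t)\quad(\delta<1),\qquad
 (\bar\alpha_t,\bar\beta_t)=\lim_{j\to\infty}(\alpha_{t+jL},\beta_{t+jL})
 \quad(\delta=1).
\]
The path also satisfies~\eqref{eq:rec}. For $\delta=1$ it is $L$-periodic and
describes play in the long run.

\subsection{Nash equilibria and schedules}

A strategy is a \emph{best response} to $q$ if it maximises $\pi(\cdot,q)$ over all
strategies, of any memory. A pair $(p,q)$ is a \emph{Nash equilibrium} if each
strategy is a best response to the other. It is \emph{symmetric} if the game is
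symmetric and $p=q$.

A \emph{schedule} is a sequence $(S_t,T_t)_{t\ge0}$ with non-empty
$S_t\subseteq A$ and $T_t\subseteq B$ for $t\ge1$. If $\delta<1$, we require it to
be eventually periodic with $S_0=T_0=\{\ast\}$. If $\delta=1$, we require it to be
periodic from $t=0$ on. A sequence $s$ \emph{follows} the schedule if $s_t\in S_t$
for all $t\ge1$. The \emph{minimal schedule} of $(p,q)$ is given by
$S_t=\supp\bar\alpha_t$ and $T_t=\supp\bar\beta_t$. Lemma~\ref{lem:schedule} below
justifies this name.

\section{Results}

\subsection{Characterisation of reactive Nash equilibria}

\begin{Theo}\label{thm:main}
Let $(p,q)$ be a pair of reactive strategies in a finite two-player game, and let
$\delta\in(0,1]$. Then $(p,q)$ is a Nash equilibrium if and only if there is a
schedule $(S_t,T_t)$ for which the following conditions hold, both as written and
with the roles of the players exchanged.
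\begin{enumerate}
\item $q_x(b)=0$ for all $t\ge0$, $x\in S_t$ and $b\in B\setminus T_{t+1}$.
\item If $\delta=1$, then $\alpha_t(S_t)\to1$ as $t\to\infty$.
\item For all $t\ge1$, $x\in S_{t-1}$, $a,a'\in S_t$ and $x'\in S_{t+1}$,
\[
 g(a,q_x)+\delta\,g(x',q_a)=g(a',q_x)+\delta\,g(x',q_{a'}).
\]
\item $\pi(s,q)\ge\pi(\phi,q)$ for every pure self-reactive strategy $\phi$, where
$s$ is an eventually periodic sequence that follows the schedule.
\end{enumerate}
Given Condition~3, the choice of $s$ does not matter. Every equilibrium satisfies
the conditions with its minimal schedule, and this schedule has $S_t=T_t$ if the
equilibrium is symmetric.
\end{Theo}

Conditions~1 and~2 say that play enters the schedule and stays in it. Condition~2
depends only on the support pattern. It follows from Condition~1 if the first
moves lie in $S_1$ and $T_1$. Condition~3 says that the gain from exchanging one
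scheduled action for another is exactly offset in the next round. Condition~4
excludes the remaining deviations. For a given schedule, Conditions~1, 3 and~4 are
finitely many linear equalities and inequalities in $q$. Schedules resemble the
sequences of regimes in belief-free equilibria~\cite{EHO05}. In that theory,
optimality after every history of the opponent is part of the solution concept.
Here, indifference on the path is a consequence of Nash equilibrium.

To recover~\cite[Theorem~3.1]{LHG26}, take a symmetric game with
$g(a,b)=f(a)+e(b)$, and let $\delta=1$ and $p=q$. A periodic sequence $s$ then
earns the average of the numbers $\pi(\mathrm{All}s_t,p)$. Conditions~3 and~4
therefore say that every action in $S=\bigcup_tS_t$ maximises
$\pi(\mathrm{All}a,p)$, and the schedule can be replaced by the constant schedule
$S$. Without additivity, constant schedules do not suffice. For instance, in a
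pure coordination game the players can cycle through the actions together.\\

\noindent\textit{Proof of Theorem~\ref{thm:main}.}
We follow the plan of~\cite{LHG26}, which is to write the payoff as an average and
to conclude that every term in it is maximal. We need four lemmas, whose proofs are
in the \textbf{Appendix}. The first deals with Conditions~1 and~2.

\begin{Lemma}\label{lem:schedule}
The minimal schedule is a schedule, depends only on the support pattern, and
satisfies Conditions~1 and~2 for both players. It is contained, round by round, in
every schedule that satisfies these conditions for both players.
\end{Lemma}

The second is the payoff representation for arbitrary games.

\begin{Lemma}\label{lem:rep}
Let $p$ and $q$ be reactive. Then $X_t$ is independent of $X_{t-1}$, and it is
independent of $Y_t$. Define a random sequence $\xi$ as follows. If $\delta<1$,
draw all $\xi_t\sim\bar\alpha_t$ independently. If $\delta=1$, draw
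$\xi_t\sim\bar\alpha_t$ independently for $1\le t\le L$ and repeat this block
forever. Then
\begin{equation}\label{eq:rep}
 \pi(p,q)=\E\,\pi(\xi,q).
\end{equation}
\end{Lemma}

For two actions, the product form of the stationary distribution of $(X_t,Y_t)$ is
classical~\cite{NS90}. What matters here is the independence across rounds. The
third lemma is the best response result of~\cite{G24} for $n=1$, in the standard
form of dynamic programming.

\begin{Lemma}\label{lem:br}
Let $q$ be reactive. If $\lambda\in\R$ and $h:A\cup\{\ast\}\to\R$ satisfy
$h(\ast)=0$ and
\begin{equation}\label{eq:pot}
 g(a,q_x)+\delta h(a)\le\lambda+h(x)\qquad
 \text{for all }x\in A\cup\{\ast\},\ a\in A,
\end{equation}
then $\pi(\sigma,q)\le\lambda$ for every strategy $\sigma$. Such a function $h$
exists for $\lambda=\lambda(q):=\max_\phi\pi(\phi,q)$. Hence $\lambda(q)$ is the
best response payoff.
\end{Lemma}

The last lemma passes from single exchanges to whole strategies.

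\begin{Lemma}\label{lem:exchange}
Suppose that Condition~3 holds. Then all sequences that follow the schedule earn
the same payoff against $q$. This is also the payoff of every strategy for which,
almost surely, $X_t\in S_t$ in all rounds. If $\delta=1$, all but finitely many
rounds suffice.
\end{Lemma}

Suppose that the four conditions hold. By Condition~1, once $(X_t,Y_t)$ lies in
$S_t\times T_t$, it almost surely does so in all later rounds. For $\delta<1$ this
is the case from $t=0$. For $\delta=1$ it eventually happens almost surely, by
Condition~2. Lemma~\ref{lem:exchange} and Condition~4 give
$\pi(p,q)=\pi(s,q)\ge\lambda(q)$. So $p$ is a best response by Lemma~\ref{lem:br},
and the same argument applies to $q$.

Conversely, let $(p,q)$ be an equilibrium and take its minimal schedule.
Conditions~1 and~2 hold by Lemma~\ref{lem:schedule}. By Lemmas~\ref{lem:rep}
and~\ref{lem:br}, the random variable $\pi(\xi,q)$ is at most $\lambda(q)$ and has
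mean $\lambda(q)$. It therefore equals $\lambda(q)$ almost surely.

If $\delta<1$, the law of $\xi$ has full support in $\prod_{t\ge1}S_t$, and
$\pi(\cdot,q)$ is continuous in the product topology. Thus every sequence that
follows the schedule earns $\lambda(q)$, which gives Condition~4. Take two such
sequences that read $x,a,x'$ and $x,a',x'$ in rounds $t-1,t,t+1$ and agree
elsewhere. Their payoffs differ by $(1-\delta)\delta^{t-1}$ times the difference of
the two sides of Condition~3, so that condition holds.

If $\delta=1$, every $L$-periodic sequence that follows the schedule has positive
probability and hence earns $\lambda(q)$. This gives Condition~4. Since $L\ge3$, the
entries in positions $t-1,t,t+1$ modulo $L$ can be chosen separately. Changing the
middle one gives Condition~3 as before, with the factor $1/L$.

Finally, $p=q$ implies $\alpha_t=\beta_t$ for all $t$ by~\eqref{eq:rec}.
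\hfill$\square$

\subsection{Best responses and equilibrium payoffs}

Conditions~3 and~4 for one player involve only the other player's strategy. This
gives the equilibrium set a product structure. The first part of the next
proposition extends~\cite[Proposition~3.7]{LHG26}.

\begin{Prop}\label{prop:product}
Consider a finite two-player game and let $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $(p,q)$ satisfy Theorem~\ref{thm:main} with schedule $(S_t,T_t)$.
Every strategy whose actions against $q$ almost surely follow the schedule is a
best response to $q$.
\item[(b)] The reactive equilibria with a given support pattern form a product
$P\times Q$, where $P$ and $Q$ are defined by finitely many linear equalities and
weak or strict linear inequalities.
\item[(c)] The payoff pairs of reactive equilibria form a finite union of closed,
possibly degenerate, rectangles with sides parallel to the axes.
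\end{enumerate}
\end{Prop}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:exchange}, Condition~4 and
Lemma~\ref{lem:br}. For (b), the support pattern fixes the minimal schedule, and a
pair with this pattern is an equilibrium exactly when it satisfies Conditions~3
and~4 for that schedule.

For (c), fix one of the finitely many minimal schedules. Let $Q'$ be the compact
polytope of all $q$ that satisfy $\supp q_\ast\subseteq T_1$ and Conditions~1, 3
and~4. Define $P'$ likewise. Every pair in $P'\times Q'$ is an equilibrium. The
focal player earns $\pi(s,q)$, which is linear in $q$, and the opponent's payoff is
linear in $p$. So these payoffs fill a closed rectangle. For $\delta<1$, every
equilibrium lies in one of these products. For $\delta=1$, it does so after a change
of the first moves, which affects neither Conditions~1, 3 and~4 nor $\pi(s,q)$.
\end{proof}

For $\delta=1$, Condition~4 contains one inequality for each cycle of distinct
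actions. In additive games only the cycles of length one are needed. In general,
cycles of every length up to at least $|A|-1$ can be indispensable.

\begin{Ex}
Let $\delta=1$ and $A=\{o\}\cup A'$ with $|A|=m$. Consider the symmetric game with
$g(o,o)=\frac12$, $g(a,a)=1$ for $a\in A'$, and all other payoffs zero. Fix any
cycle of distinct actions in $A'$. For $x$ on this cycle, let $p_x$ give probability
$\frac12+\frac1{2m}$ to the successor of $x$ and the rest to $o$. For all other $x$,
let $p_x(o)=1$. Then $\pi(p,p)=\frac12$, and the chosen cycle earns
$\frac12+\frac1{2m}$. Every other cycle of distinct actions, except $\mathrm{All}o$,
contains a step with $w=0$. It earns at most
$(1-\frac1m)(\frac12+\frac1{2m})<\frac12$. So the chosen cycle is the only one that
shows that $p$ is not an equilibrium.
\end{Ex}

The system~\eqref{eq:pot} replaces these many inequalities by $O(|A|^2)$
inequalities in auxiliary variables. This allows us to determine the complexity of
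finding good symmetric equilibria. The one-shot analogue is due to Gilboa and
Zemel~\cite{GZ89}, and the Motzkin--Straus theorem was used for a related hardness
result in~\cite{EL08}.

\begin{Prop}\label{prop:np}
Fix a rational $\delta\in(0,1]$. Given a symmetric game with rational payoffs and a
rational $\theta$, it is NP-complete to decide whether some symmetric reactive
equilibrium has payoff at least $\theta$.
\end{Prop}

The proof is in the Appendix.

\subsection{Dimensions of equilibrium classes}

For non-empty $S\subseteq A$ and $T\subseteq B$, define
\[
 Z(S,T)=\Big\{z\in\R^T:\ \sum_{b\in T}z(b)=0
 \text{ and } g(\cdot,z)\text{ is constant on }S\Big\}.
\]
These are the changes in the opponent's mixed action that affect all actions in $S$
equally. Subtracting Condition~3 for two values of $x$, and using Condition~1, gives
\begin{equation}\label{eq:Z}
 q_{x_1}-q_{x_2}\in Z(S_t,T_t)\qquad\text{for all }x_1,x_2\in S_{t-1}.
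\end{equation}
Thus the space $Z$ limits how a player can react in equilibrium.

To compare with~\cite{LHG26}, consider a symmetric game with $m$ actions and
$\delta=1$. The \emph{$S$-supporting class} is the polytope of all $(p_x)_{x\in A}$
that satisfy Conditions~1, 3 and~4 with $q=p$ and $S_t=T_t=S$. Let $k=|S|$, fix
$o\in S$, and let $r$ be the rank of the matrix
\[
 \Gamma=\big(g(a,b)-g(a,o)-g(o,b)+g(o,o)\big)_{a,b\in S\setminus\{o\}}.
\]
The game is additive on $S\times S$ exactly when $r=0$. For $z\in Z:=Z(S,S)$, let
$\ell(z)$ be the value of $g(\cdot,z)$ on $S$.

\begin{Prop}\label{prop:dim}
In this setting, and given Condition~1, Condition~3 is equivalent to
\begin{equation}\label{eq:explicit}
 p_x-p_o\in Z\quad\text{and}\quad \ell(p_x-p_o)=g(o,p_o)-g(x,p_o)
 \qquad\text{for all }x\in S.
\end{equation}
If $\ell\ne0$ or $r=k-1$, the $S$-supporting class has dimension at most
\[
 d_{k,m,r}=(k-1)(k-1-r)+(m-k)(m-1).
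\]
Otherwise it has dimension at most $d_{k,m,r}+(k-1-r)$. For all
$0\le r<k\le m$, some game attains the first bound.
\end{Prop}

\begin{proof}
By~\eqref{eq:Z}, Condition~3 implies $z_x:=p_x-p_o\in Z$ for all $x\in S$. Given
this,
\[
 g(a,p_x)+g(x',p_a)=g(a,p_o)+\ell(z_a)+g(x',p_o)+\ell(z_x).
\]
This is independent of $a\in S$ exactly when $g(a,p_o)+\ell(z_a)=g(o,p_o)$ for all
$a\in S$, which proves the equivalence.

If $z\in\R^S$ has sum zero, then $g(a,z)-g(o,z)=\sum_{b\ne o}\Gamma(a,b)z(b)$.
Hence $\dim Z=k-1-r$. Ignore all inequalities for the moment. If $\ell\neq0$, then
$p_o$ has $k-1$ free parameters, and each of the $k-1$ vectors $z_x$ with $x\ne o$
has $k-2-r$. The total is $(k-1)(k-1-r)$. If $\ell=0$, then $g(\cdot,p_o)$ must be
constant on $S$. Such vectors $p_o$ form a translate of $Z$ if they exist, and the
total is $k(k-1-r)$. The two counts agree when $r=k-1$. The vectors $p_x$ with
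$x\notin S$ add $(m-k)(m-1)$ parameters.

For sharpness, let $\Pi$ be the orthogonal projection of $\R^S$ onto an
$r$-dimensional subspace of $\one^\perp$. Choose $e\in\one^\perp\cap\ker\Pi$, with
$e\ne0$ if $r<k-1$. Put $g(a,b)=\Pi(a,b)+e(b)$ on $S\times S$. Then
$Z=\one^\perp\cap\ker\Pi$ and $\ell(z)=e\cdot z$. Put $g(a,b)=0$ for $a\in S$ and
$b\notin S$, and $g(a,b)=-H$ for $a\notin S$. For large $H$, every cycle of distinct
actions that leaves $S$ earns less than $\min_{S\times S}g$. Condition~4 then
follows from Conditions~1 and~3. Taking $p_x$ uniform on $S$ for $x\in S$, and
uniform on $A$ otherwise, solves~\eqref{eq:explicit} with all permitted
probabilities positive. So the inequalities do not lower the dimension.
\end{proof}

For $r=0$, the number $d_{k,m,r}$ is the bound in~\cite[Proposition~3.8]{LHG26}.
(For $r=0$ and a non-empty class, the second case arises only if $g$ is constant on
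$S\times S$.) Each unit of rank lowers the bound by $k-1$.

\subsection{Generic games}

Write $g_{ST}$ for the submatrix of $g$ with rows $S$ and columns $T$. We call a game
\emph{generic} if, for all non-empty $S$ and $T$,
\[
 \det\begin{pmatrix}g_{ST}&\one\\ \one^\top&0\end{pmatrix}\ne0
 \quad\text{when }|S|=|T|,\qquad
 \det\begin{pmatrix}g_{ST}&\one\end{pmatrix}\ne0\quad\text{when }|S|=|T|+1,
\]
and if the same holds for $\tilde g$. None of these determinants vanishes
identically: take $g_{ST}$ to be an identity matrix, with a zero row appended in the
second case. So the generic games form an open set of full measure, both among all
games and among symmetric games. By passing to subsets of $S$, we see that a generic
game has the following properties for both players.
\begin{enumerate}
\item[(G1)] If $|S|\ge|T|$, then $Z(S,T)=\{0\}$.
\item[(G2)] If $g(\cdot,\beta)$ is constant on $S$ for some $\beta\in\Delta(T)$,
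then $|S|\le|T|$.
\end{enumerate}

Let $(S_t,T_t)$ be the minimal schedule of $(p,q)$. We say that the opponent
\emph{reacts in round} $t\ge1$ of the path if $q_{x_1}\ne q_{x_2}$ for some
$x_1,x_2\in S_{t-1}$, and similarly for the focal player. A player who never reacts
in this sense may still punish actions outside the schedule.

\begin{Theo}\label{thm:generic}
In a generic game with $\delta\in(0,1]$, every reactive Nash equilibrium is of
exactly one of the following types.
\begin{enumerate}
\item[(i)] Nobody reacts in any round of the path.
\item[(ii)] There is a round $t_0$ before which nobody reacts. From $t_0$ on, exactly
one player reacts in each round, and the two alternate. If $\delta=1$, then $t_0=1$.
\end{enumerate}
The equilibria of type (i) have only finitely many paths and payoff pairs. Every
symmetric equilibrium is of type (i).
\end{Theo}

\begin{proof}
If the opponent reacts in round $t$, then $Z(S_t,T_t)\ne\{0\}$ by~\eqref{eq:Z}. So
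(G1) gives
\begin{equation}\label{eq:imp1}
 \text{the opponent reacts in round }t\ \Longrightarrow\ |T_t|>|S_t|.
\end{equation}
If the opponent does not react in round $t+1$, then $q_a$ is the same for all
$a\in S_t$. Condition~3 then says that $g(\cdot,q_x)$ is constant on $S_t$ for every
$x\in S_{t-1}$. By~\eqref{eq:rec}, so is $g(\cdot,\bar\beta_t)$, and (G2) gives
$|S_t|\le|T_t|$. Hence
\begin{equation}\label{eq:imp2}
 |S_t|>|T_t|\ \Longrightarrow\ \text{the opponent reacts in round }t+1.
\end{equation}
Both implications also hold with the roles exchanged. By~\eqref{eq:imp1}, a player
who reacts has the strictly larger support in that round, so the other player does
not react in it. By~\eqref{eq:imp2}, the other player reacts in the next round. This
proves the dichotomy. For $\delta=1$, periodicity gives $t_0=1$. In a symmetric
equilibrium $S_t=T_t$, so nobody reacts.

In type (i), we have just seen that $|S_t|=|T_t|$ and that $g(\cdot,\bar\beta_t)$ is
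constant on $S_t$ for all $t\ge1$. Two elements of $\Delta(T_t)$ with this property
differ by an element of $Z(S_t,T_t)=\{0\}$. So the minimal schedule determines
$\bar\beta_t$, and likewise $\bar\alpha_t$. There are finitely many minimal schedules
by Lemma~\ref{lem:schedule}. The path determines the payoffs, because $X_t$ and $Y_t$
are independent.
\end{proof}

For symmetric equilibria without discounting, the classes can be written down
explicitly.

\begin{Kor}\label{cor:cycles}
Consider a generic symmetric game with $\delta=1$. A reactive strategy $p$ is a
symmetric Nash equilibrium if and only if there are mixed actions
$\mu_1,\dots,\mu_d$ with pairwise disjoint supports $S_1,\dots,S_d$ such that, with
indices taken modulo $d$,
\begin{enumerate}
\item $p_x=\mu_{j+1}$ for all $j$ and all $x\in S_j$,
\item $\alpha_t(S_t)\to1$,
\item $g(\cdot,\mu_j)$ has a constant value $v_j$ on $S_j$ for all $j$,
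\item $\frac1d\sum_jv_j\ge\pi(\phi,p)$ for every pure self-reactive $\phi$.
\end{enumerate}
Each $\mu_j$ is determined by $S_j$, and the equilibrium payoff is
$\frac1d\sum_jv_j$.
\end{Kor}

\begin{proof}
Under items 1 and~3, every sequence that follows the schedule $(S_t,S_t)$ earns
$\frac1d\sum_jv_j$. So the four items imply the conditions of
Theorem~\ref{thm:main}. Conversely, let $p$ be an equilibrium, put
$\mu_t=\bar\alpha_t$, and let $d$ be the least period of this sequence. Item~1 follows
from~\eqref{eq:rec}, since nobody reacts. Item~3 and the uniqueness of $\mu_j$ were
shown in the previous proof. Items~2 and~4 are Conditions~2 and~4. If
$x\in S_i\cap S_j$, then $\mu_{i+1}=p_x=\mu_{j+1}$, and by induction
$\mu_{i+l}=\mu_{j+l}$ for all $l\ge1$. Hence $d$ divides $j-i$.
\end{proof}

Equilibria of type (ii) do occur in generic games, and the finiteness statement does
not extend to them. The following example places an alternating donation
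game~\cite{NS94} inside a simultaneous one.

\begin{Ex}\label{ex:turns}
Let $\delta=1$, $A=B=\{C,D,W\}$ and, with the actions in this order,
\[
 g=\tilde g=\begin{pmatrix}-4&-4&-1\\-4&-4&0\\3&0&-4\end{pmatrix}.
\]
Take $(S_t,T_t)=(\{C,D\},\{W\})$ for odd $t$ and $(\{W\},\{C,D\})$ for even $t$, with
first moves in $S_1$ and $T_1$. Condition~1 says $q_W(W)=1$ and $q_C(W)=q_D(W)=0$.
Condition~3 is the single equation $q_C(C)=q_D(C)+\frac13$. The focal player then
earns $\frac32q_D(C)$. Every cycle of distinct actions other than $(C,W)$ and $(D,W)$
earns at most $-\frac13$, so Condition~4 holds. As $q_D(C)$ ranges over
$[\frac16,\frac12]$, the payoff ranges over $[\frac14,\frac34]$. The same applies
to $p$, independently of $q$.

After any sufficiently small change of $g$ and $\tilde g$, the equation still has a
solution $q_C(C)\in(0,1)$ for each of these values of $q_D(C)$, and the other cycles
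remain strictly worse. So in every nearby game the reactive equilibrium payoffs
include the square $[\frac13,\frac23]^2$. In the generic games among them, all but
finitely many of these payoff pairs require an equilibrium of type (ii).
\end{Ex}

\subsection{Errors and longer memory}

The equilibria of Theorem~\ref{thm:generic} can use threats that are never carried
out, or turns that are never confused. Neither is available if players make mistakes.
Suppose that each chosen action is independently replaced, with probability
$\varepsilon\in(0,1)$, by a uniformly random action. Payoffs and observations refer
to the actions actually played. Let $N_a$ be the distribution of the action played
when $a$ is chosen, and put $g^\varepsilon(a,b)=g(N_a,N_b)$ and
$\tilde g^\varepsilon(b,a)=\tilde g(N_b,N_a)$. If the original game is generic, then
so is $(g^\varepsilon,\tilde g^\varepsilon)$ for all but finitely many
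$\varepsilon$, because the determinants are polynomials in $\varepsilon$ that do not
vanish at zero.

A pair of reactive-$n$ strategies consists of mixed actions $(p_y)_{y\in B^n}$ and
$(q_x)_{x\in A^n}$, indexed by the other player's last $n$ actions. They are used from
round $n+1$ on. Play in the first $n$ rounds is arbitrary.

\begin{Theo}\label{thm:errors}
Let $\delta\in(0,1]$, $\varepsilon\in(0,1)$ and $n\ge1$, and suppose that
$(g^\varepsilon,\tilde g^\varepsilon)$ is generic. If a pair of reactive-$n$
strategies is a Nash equilibrium of the repeated game with errors, then $p_y=\alpha$
for all $y\in B^n$ and $q_x=\beta$ for all $x\in A^n$, where $(\alpha,\beta)$ is a
Nash equilibrium of the one-shot game $(g^\varepsilon,\tilde g^\varepsilon)$.
Conversely, choosing according to such a pair in every round is an equilibrium.
\end{Theo}

The proof removes the oldest remembered action first. Arguments of this kind appear in
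work on purification with bounded memory~\cite{BMM13}.

\begin{proof}
The converse is clear, since an unconditional opponent cannot be influenced. Let
$(p,q)$ be an equilibrium, and put $S=\bigcup_y\supp p_y$ and
$T=\bigcup_x\supp q_x$.

After round $n$, the focal player faces a finite Markov decision problem. Its state
$x=(x_1,\dots,x_n)$ lists the player's own last $n$ actions, oldest first. The
optimality equation of a finite problem has a solution if $\delta<1$, and also if
$\delta=1$ and every stationary policy is irreducible~\cite[Sections~6.2
and~8.4]{P94}. Errors ensure irreducibility. So there are $\lambda\in\R$ and
$h:A^n\to\R$ such that
\[
 \rho(x,a):=\lambda+h(x)-g^\varepsilon(a,q_x)
 -\delta\sum_{a'\in A}N_a(a')\,h(x_2,\dots,x_n,a')
\]
satisfies $\min_a\rho(x,a)=0$ for every $x$. Let $x^t$ be the state and $\hat X_t$ the
chosen action in round $t>n$. For any strategy of the focal player,
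\[
 \E g(X_t,Y_t)=\lambda+\E h(x^t)-\delta\,\E h(x^{t+1})-\E\rho(x^t,\hat X_t).
\]
Consider the deviation that copies $p$ for $n$ rounds and afterwards chooses only
actions with $\rho=0$. The terms in $h$ telescope, so its gain over $p$ is the
discounted or long-run average of the terms $\E\rho(x^t,\hat X_t)$ under $(p,q)$. In
every round $t>n$, each pair $(x,y)\in A^n\times B^n$ of recent histories has
probability at least $\kappa=(\varepsilon^2/(|A||B|))^n$. Therefore
$\E\rho(x^t,\hat X_t)\ge\kappa\,p_y(a)\rho(x,a)$ for all $x$, $y$ and $a$. The gain
cannot be positive, so
\begin{equation}\label{eq:tight}
 \rho(x,a)=0\qquad\text{for all }x\in A^n,\ a\in S.
\end{equation}

Exchanging the players if necessary, assume $|S|\ge|T|$. Suppose that $h$ does not
depend on the first $j$ coordinates, where $0\le j<n$. This is vacuous for $j=0$. Let
$x$ and $x'$ agree outside the first $j+1$ coordinates. The sums in $\rho(x,a)$ and
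$\rho(x',a)$ then coincide, and~\eqref{eq:tight} gives
\[
 g^\varepsilon(a,q_x-q_{x'})=h(x)-h(x')\qquad\text{for all }a\in S.
\]
By (G1), $q_x=q_{x'}$, and hence $h(x)=h(x')$. By induction, $h$ is constant and all
$q_x$ equal one mixed action $\beta$. Now~\eqref{eq:tight} says that every $a\in S$
maximises $g^\varepsilon(\cdot,\beta)$. By (G2), $|S|\le|T|$. The same argument
therefore applies with the roles exchanged. It shows that all $p_y$ equal one mixed
action $\alpha$, and that every $b\in T$ maximises
$\tilde g^\varepsilon(\cdot,\alpha)$.
\end{proof}

For example, take any non-additive prisoner's dilemma. For every
$\varepsilon\in(0,1)$, the game $g^\varepsilon$ is again non-additive and defection is
strictly dominant in it. With two actions, these two facts imply genericity. So in
every reactive-$n$ equilibrium with errors, both players always choose to defect after
round $n$.

\subsection{Three action donation game with synergy}

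We return to the error-free game with $\delta=1$ and to the example of~\cite{LHG26}.
The actions $C$, $M$ and $D$ cost $c_1>c_2>0$ and zero, and they give the other player
$b_1>b_2>0$ and zero. We add an amount $\eta$ to the payoff for mutual cooperation:
\[
 g=\begin{pmatrix}
 b_1-c_1+\eta&b_2-c_1&-c_1\\ b_1-c_2&b_2-c_2&-c_2\\ b_1&b_2&0
 \end{pmatrix},\qquad 0<|\eta|<c_1-c_2 .
\]
Table~\ref{tab:classes} lists the equalities that define the $S$-supporting classes.
They follow from~\eqref{eq:explicit}. On $\{M,D\}$ the game is unchanged. For
$\{C,M\}$ and $\{C,D\}$ we have $Z=\{0\}$, so all $p_x$ with $x\in S$ must equal one
mixed action $\mu$. It would have to satisfy $\eta\mu(C)=c_1-c_2$ or $\eta\mu(C)=c_1$,
respectively, which is impossible. For $S=A$, the space $Z$ consists of the vectors
with sum zero and $z(C)=0$, and $\ell(z)=b_2z(M)$.

Thus an arbitrarily small synergy removes two of the seven classes. The
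equalizers~\cite{BNS97}, which form the class $S=A$, must now play $C$ with a fixed
probability. They can reciprocate only by shifting weight between $M$ and $D$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clcc}
\hline
$S$ & Conditions 1 and 3 & Bound & Bound for $\eta=0$\\\hline
$\{a\}$, $a\in A$ & $p_a(a)=1$ & 4 & 4\\\hline
$\{C,M\}$, $\{C,D\}$ & no solution & -- & 3\\\hline
$\{M,D\}$ & $p_M(C)=p_D(C)=0$ & 3 & 3\\
 & $p_M(M)-p_D(M)=c_2/b_2$ & &\\\hline
$\{C,M,D\}$ & $p_C(C)=p_M(C)=p_D(C)$ & 2 & 4\\
 & $p_M(M)-p_D(M)=c_2/b_2$ & &\\
 & $p_C(M)-p_D(M)=(c_1-\eta\,p_D(C))/b_2$ & &\\\hline
\end{tabular}
\caption{\textbf{Constant schedules in the donation game with synergy.} The last two
columns give the bound on the dimension from Proposition~\ref{prop:dim}. For $S\ne A$,
the inequalities of Condition~4 must hold in addition.}
\label{tab:classes}
\end{table}

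\section{Discussion}

The linear structure of reactive equilibria does not depend on additivity. It comes
from the independence of consecutive moves, which holds in every finite two-player
game. Lemma~\ref{lem:rep} thereby answers the question of~\cite{LHG26} for
non-additive games. Its simplest case is $\delta=1$ with $\bar\alpha_t=\mu$ for all
$t$. The payoff is then the average payoff of the sequences $a,a',a,a',\dots$, with
$a$ and $a'$ drawn independently from $\mu$. In an additive game this reduces to the
average over constant strategies found in~\cite{LHG26}.

What does depend on additivity is the size of the equilibrium set. A player who reacts
on the path has to reward or punish without changing the other's current incentives.
In an additive game every change of the mixed action has this property. In a generic
game such a change requires more actions than the other player is using, and this
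cannot hold for both players at once. Reciprocity then takes the form of threats off
the path, or of turn-taking.

These statements concern exact equilibria. If all stage payoffs change by at most
$\eta$, a former equilibrium admits no deviation that gains more than $2\eta$. Classes
that vanish under a small perturbation may therefore still matter for evolutionary
dynamics. We have also not treated games with more than two players, or equilibrium
strategies that depend on a player's own past moves. In both cases consecutive moves
are in general no longer independent.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Taking supports in~\eqref{eq:rec} gives
\[
 S_{t+1}=\bigcup_{y\in T_t}\supp p_y,\qquad T_{t+1}=\bigcup_{x\in S_t}\supp q_x .
\]
This implies Condition~1. For $\delta<1$, it is a deterministic recursion on a finite
set, started at $S_0=T_0=\{\ast\}$. The sequence is thus eventually periodic and
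determined by the support pattern. Minimality follows by induction on $t$.

Let $\delta=1$. The sequence is $L$-periodic. The recurrent classes of $K^L$ are
aperiodic. So for $t\ge1$, the support of $\bar\alpha_t=\lim_j\alpha_tK^{jL}$ is the
union of the recurrent classes of $K^L$ that can be reached from $\supp\alpha_t$. This
depends only on the support pattern. For any schedule $(S'_t,T'_t)$, the numbers
$\bar\alpha_t(S'_t)$ are periodic in $t$, and $\alpha_t-\bar\alpha_t\to0$. Hence
$\alpha_t(S'_t)\to1$ if and only if $S_t\subseteq S'_t$ for all $t$. The same holds for
the opponent. This proves Condition~2 and minimality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
A history $(x_1,y_1,\dots,x_\tau,y_\tau)$ has probability
\[
 \prod_{t=1}^\tau p_{y_{t-1}}(x_t)\,q_{x_{t-1}}(y_t)
 =\big[p_\ast(x_1)\,q_{x_1}(y_2)\,p_{y_2}(x_3)\cdots\big]
  \big[q_\ast(y_1)\,p_{y_1}(x_2)\,q_{x_2}(y_3)\cdots\big].
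\]
So $(X_1,Y_2,X_3,\dots)$ and $(Y_1,X_2,Y_3,\dots)$ are independent Markov chains. The
variable $X_t$ belongs to one of them, while $Y_t$ and, for $t\ge2$, $X_{t-1}$ belong
to the other. This proves the independence statements. With~\eqref{eq:w} we obtain
\[
 \E g(X_t,Y_t)=\sum_{x,a}\alpha_{t-1}(x)\,\alpha_t(a)\,w(x,a).
\]
For $\delta<1$, the right-hand side equals $\E w(\xi_{t-1},\xi_t)$, where
$\xi_0=\ast$. Taking the discounted sum gives~\eqref{eq:rep}. For $\delta=1$, the
averages converge, and with $\xi_0=\xi_L$ their limit is
\[
 \frac1L\sum_{t=1}^L\sum_{x,a}\bar\alpha_{t-1}(x)\,\bar\alpha_t(a)\,w(x,a)
 =\E\,\frac1L\sum_{t=1}^Lw(\xi_{t-1},\xi_t)=\E\,\pi(\xi,q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:br}]
Let $\rho(x,a)=\lambda+h(x)-\delta h(a)-w(x,a)\ge0$. Along every play,
\begin{equation}\label{eq:tele}
 \sum_{t=1}^\tau\delta^{t-1}w(X_{t-1},X_t)
 =\sum_{t=1}^\tau\delta^{t-1}\big(\lambda-\rho(X_{t-1},X_t)\big)
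 -\delta^\tau h(X_\tau).
\end{equation}
Together with~\eqref{eq:w}, this gives $\pi(\sigma,q)\le\lambda$. It remains to find a
solution of~\eqref{eq:pot} whose $\lambda$ is attained by some $\phi$.

For $\delta<1$, let $V$ be the solution of $V(x)=\max_a\{w(x,a)+\delta V(a)\}$ on
$A\cup\{\ast\}$, which exists by the contraction principle. Then $h=V-V(\ast)$ and
$\lambda=(1-\delta)V(\ast)$ satisfy~\eqref{eq:pot}. If $\phi(x)$ is a maximiser for
each $x$, then $\rho(x,\phi(x))=0$, so $\pi(\phi,q)=\lambda$.

For $\delta=1$, let $\lambda$ be the largest mean of $w$ over a cycle of distinct
actions. It is attained by a $\phi$ that runs through this cycle. Let $V(x)$ be the
supremum of the sums of $w-\lambda$ along finite walks that start at $x$, including
the empty walk. No cycle has a positive sum, so $V$ is finite. Since
$V(x)\ge w(x,a)-\lambda+V(a)$, the function $h=V-V(\ast)$ satisfies~\eqref{eq:pot}.
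\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Fix an eventually periodic sequence $s$ that follows the schedule. For a sequence $u$
with $u_0=\ast$, put $F_\tau(u)=\sum_{t=1}^\tau\delta^{t-1}w(u_{t-1},u_t)$. Suppose
that $u_t\in S_t$ for all $t\ge t_0$. For $t_0<t<\tau$, the terms that contain $u_t$
add up to
\[
 \delta^{t-1}\big(g(u_t,q_{u_{t-1}})+\delta\,g(u_{t+1},q_{u_t})\big).
\]
By Condition~3, we can replace $u_t$ by $s_t$ for these $t$, one after the other,
without changing $F_\tau$.

For $\delta<1$ we have $t_0=0$. The resulting sum differs from $F_\tau(s)$ only in its
last term, so $F_\tau(u)-F_\tau(s)\to0$. For $\delta=1$ it differs in at most $t_0+2$
terms, so $F_\tau(u)/\tau\to\pi(s,q)$. This proves the claim for sequences. For a
strategy, apply it to the realised sequence $(X_t)$ and use~\eqref{eq:w} and bounded
convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
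Suppose that a symmetric equilibrium with payoff at least $\theta$ exists. Fix its
support pattern, and let $E=\bigcup_{t\ge1}S_{t-1}\times S_t$ for its minimal
schedule. Let $p$ be any strategy with this pattern, and let $(\lambda,h)$
satisfy~\eqref{eq:pot} with $q=p$ and $h(\ast)=0$. By~\eqref{eq:tele} and
Lemma~\ref{lem:rep}, $\lambda-\pi(p,p)$ is a weighted average of the numbers
$\rho(x,a)$, with weights that are positive exactly on $E$.

Consider the following system in $(p,\lambda,h)$: the strategy $p$ has the given
pattern, $h(\ast)=0$, \eqref{eq:pot} holds with equality on $E$, and
$\lambda\ge\theta$. By Lemma~\ref{lem:br} and the preceding remark, the system is
feasible, and each solution is an equilibrium with payoff $\lambda$. It consists of
$O(|A|^2)$ linear constraints, some of them strict, so it has a rational solution of
polynomial size. To verify such a certificate, one checks~\eqref{eq:pot} and
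$\pi(p,p)=\lambda\ge\theta$. The payoff can be computed in polynomial time from the
Markov chain on $A\times A$. Thus the problem is in NP.

For hardness, let $g$ be the adjacency matrix of a graph with clique number $\omega$.
The Motzkin--Straus theorem~\cite{MS65} states that
$\max_{\alpha\in\Delta(A)}g(\alpha,\alpha)=1-1/\omega$. By Lemma~\ref{lem:rep}, a
reactive strategy earns $g(\alpha_t,\alpha_t)$ against itself in round $t$. Hence
$\pi(p,p)\le1-1/\omega$. The strategy that always randomises uniformly over a maximum
clique attains this value. It is an equilibrium, because no vertex is adjacent to all
vertices of that clique. So a symmetric reactive equilibrium with payoff at least
$1-1/k$ exists if and only if the graph has a clique of size $k$.
\end{proof}

\end{document}
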